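# Gaussian process regression of waves from scattered sensors: exact high frequency error and Cheeger threshold in dimension 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be the isotropic Gaussian random wave with wavenumber $\kappa$ in $\mathbb R^3$, observed at $q$ sensors drawn independently from a density $p$. We ask in which part of space Gaussian process regression recovers $U$. In the first part, we prove that when $q/\kappa^2\to b$, the Kriging variance converges almost surely to the solution of a nonlinear equation involving the X-ray transform. This also gives the limiting spectrum of the covariance matrix, known in physics as the sinc Euclidean random matrix. In the second part, we let the noise vanish. The wave is then recovered exactly on the largest solution of a variational problem involving the mean shadow of a set. For log-concave $p$ we show that this region is convex. In particular, sensors spread uniformly in a convex body $D$ recover no region of positive volume until their number per unit volume reaches $\kappa^2/4\pi$ times the Cheeger constant of $D$, and then they recover the whole Cheeger set. As applications, we prove a spectral phase transition observed numerically in atomic clouds, find the minimal number of sensors for a given domain, and treat time series for the wave equation.

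## 1. Introduction

A Gaussian process model comes with its own measure of accuracy, the Kriging variance. When the sample paths solve a partial differential equation, one may hope to read the geometry of the equation in this variance. Henderson, Noble and Roustant [15] built covariance kernels for the 3D wave equation and used them for Gaussian process regression (GPR). Unlike the usual inversion formulas, their method allows the sensors to be scattered through a volume. In their experiments the sensors are spread over a cube, and the error is plotted against their number. This suggests a question: *given the number of sensors and the way they are scattered, where is the wave recovered?*

We answer it for stationary isotropic priors at high frequency. One might expect the recovered region to grow gradually with the number of sensors. In fact it appears all at once. For sensors spread uniformly in a convex body $D$, this happens when

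$$\frac{q}{|D|}=\frac{\kappa^2}{4\pi}\,\mathrm{Ch}(D),\qquad \mathrm{Ch}(D)=\inf_{A\subset D}\frac{\mathrm{Per}(A)}{|A|},\tag{1.1}$$

and the region that appears is the set attaining the infimum, called the Cheeger set of $D$.

### 1.1. State of the Art

In [15] and its sequel [16], the influence of the number of sensors is studied numerically, with radial priors. General learning curves for GPR are usually approximated from the eigenvalues of the kernel [20], which does not locate the error in space.

For the Helmholtz equation, Chardon, Cohen and Daudet [7] prove stability of least squares from independent samples in a disc or a ball, with logarithmic oversampling. Sequentially selected points reduce the oversampling to a factor close to one in general spaces [8]. These are worst case upper bounds, whereas we compute the average error under the prior. The mean shadow of a domain is known to count the degrees of freedom of the waves that it radiates [12]. The underlying trace asymptotics, which involve the X-ray transform, are due to Bulger and Pushnitski [6], following Birman and Yafaev.

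Our covariance matrix also describes photon emission by a cloud of atoms. Skipetrov and Goetschy approximate its spectrum by a Marchenko–Pastur law [19] or by a scalar self-consistent equation [11]. For Gaussian clouds with $q/\kappa^2\to b$, Viggiano et al. give numerical evidence for a limit law [21]. They also observe a critical value of $b$ at which the lower edge of the spectrum vanishes and eigenvalues begin to accumulate at zero [22]. The recent work [4] concerns dense clouds, whose spectrum is governed by an integral operator. To our knowledge, neither the limit law at finite $b$ nor the critical value had been determined.

Cheeger sets of convex bodies are convex [2] and unique [1]. Concavity properties of the associated variational mean curvature are studied in [10]. These results concern the perimeter. Our functional can be strictly smaller on nonconvex sets, so they do not identify its optimizers.

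### 1.2. Contribution

For every sensor density, Proposition 4 gives the limit of the Kriging variance and of the spectrum. The limit equation has the form of Girko's equation for Gram matrices with a variance profile (see [13]), and the proof uses the classical leave-one-out method (see [5]). However, each column of our matrix depends on only three random numbers. The usual concentration of quadratic forms is replaced by a compactness property, similar to velocity averaging in kinetic theory (Proposition 3).

Proposition 5 identifies the recovered region and the mass of the spectrum at zero, through a continuous analogue of Hall's deficiency formula for matchings. Proposition 6 shows that the limit spectrum has a gap below the threshold. Together they prove the transition reported in [22].

Proposition 7 shows that the region is convex for every log-concave density, which yields (1.1). The proof runs Sinkhorn's iteration between points and lines and studies its exponential growth rate. It combines two known ideas: matrix scaling detects violations of Hall's condition [14], and Prékopa's and Hölder's inequalities propagate convexity along such iterations [9].

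**Organization of the paper.** Section 2 gathers notations and reminders. Section 3 computes the limit variance, and Section 4 studies the set where it vanishes. Section 5 contains the applications, and Section 6 lists what remains open.

## 2. Notations and background

### 2.1. Notations

**N.1** $S$ is the unit sphere of $\mathbb R^3$ and $\sigma$ its uniform probability measure. $|A|$ is the volume of $A$ (its area if $A$ is planar) and $\mathrm{Per}(A)$ its perimeter. Sets and functions are Borel, and sets are compared up to null sets unless stated otherwise. We put $0\cdot\infty=0$ and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

**N.2** An oriented line is a pair $L=(\gamma,y)$ with $\gamma\in S$ and $y\in\gamma^\perp$. We set $dL=\pi^{-1}\sigma(d\gamma)\,dy$. The line through $x$ with direction $\gamma$ is $L_{x,\gamma}$. The X-ray transform and its adjoint are

$$Pf(\gamma,y)=\pi\int_{\mathbb R}f(y+s\gamma)\,ds,\qquad P^*g(x)=\int_S g(L_{x,\gamma})\,\sigma(d\gamma).$$

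Fubini's theorem gives, for $f,g\ge0$,

$$\int g\,Pf\,dL=\int f\,P^*g\,dx.\tag{2.1}$$

**N.3** The shadow of a set $A$ is $\Lambda(A)=\{P\mathbf 1_A>0\}$, and $\Phi(A)=\int_{\Lambda(A)}dL$.

**N.4** Let $H=L^2(S,\sigma;\mathbb C)$, with inner product linear on the right. Given $\kappa>0$, set $e_x(\gamma)=e^{i\kappa x\cdot\gamma}$. For $f\in L^1(\mathbb R^3)$ and a bounded operator $M$ on $H$, set

$$T_f=\kappa^2\int f(x)\,e_xe_x^*\,dx,\qquad \rho_M(x)=\langle e_x,Me_x\rangle,\qquad \tau=\kappa^{-2}\,\mathrm{Tr}.$$

Then

$$\tau(MT_f)=\int f\rho_M\,dx,\qquad |\tau(MT_f)|\le\|M\|\,\|f\|_1.\tag{2.2}$$

**N.5** $\mathcal B$ is the space of real Schwartz functions with compactly supported Fourier transform. It is dense in $L^1$, and nonnegative functions have nonnegative approximants. The operator $T_f$ has kernel $\kappa^2\hat f(\kappa(\gamma'-\gamma))$, and $\sigma\{\gamma':|\gamma'-\gamma|\le r\}\le r^2/4$. Schur's test therefore gives

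$$C_f:=\sup_\kappa\|T_f\|<\infty\qquad(f\in\mathcal B).\tag{2.3}$$

### 2.2. Shadows and perimeter

We use three standard facts.

* If $A$ is a convex body, then $\Phi(A)=\mathrm{Per}(A)/4\pi$ by Cauchy's formula. A ball of radius $r$ has $\Phi=r^2$.
* If $|A|<\infty$, then $\Phi(A)\le\mathrm{Per}(A)/4\pi$. Indeed, $\mathbf 1_A$ has variation at least $2$ along almost every line of $\Lambda(A)$. The integral of this variation against $dL$ is $\mathrm{Per}(A)/2\pi$ by slicing [3, Section 3.11].
* For every $A$, $|A|^{2/3}\le\pi\Phi(A)$. This follows from the Loomis–Whitney and arithmetic-geometric mean inequalities, averaged over orthonormal frames.

### 2.3. Gaussian process regression for random waves

Stationary isotropic kernels on $\mathbb R^3$ are mixtures of the kernels

$$k_\kappa(x,x')=\frac{\sin(\kappa|x-x'|)}{\kappa|x-x'|}=\langle e_x,e_{x'}\rangle .$$

Section 5.3 shows that GPR for the wave equation splits accordingly, so we first take $U\sim GP(0,k_\kappa)$. We observe $U(x_1),\dots,U(x_q)$ with independent Gaussian noises of variance $\lambda\ge0$. Write $e_i=e_{x_i}$ and $K=(k_\kappa(x_i,x_j))_{i,j\le q}$. The Kriging variance at $x$ is

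$$v^q_\lambda(x)=\min_{a\in\mathbb R^q}\Big\{\Big\|e_x-\sum_ia_ie_i\Big\|^2+\lambda|a|^2\Big\}=\rho_{G_\lambda}(x),\qquad G_\lambda=\Big(I+\lambda^{-1}\sum_ie_ie_i^*\Big)^{-1}.\tag{2.4}$$

Here $G_0$ is the orthogonal projection onto $\{e_1,\dots,e_q\}^\perp$. The operators $G_\lambda$ increase with $\lambda$ and satisfy $0\le G_\lambda\le I$ and $\mathrm{Tr}(I-G_\lambda)\le q$. If $\nu^q$ is the empirical distribution of the eigenvalues of $K$, then

$$\frac1q\mathrm{Tr}(I-G_\lambda)=\int\frac{s}{s+\lambda}\,\nu^q(ds)\qquad(\lambda>0).\tag{2.5}$$

Unless stated otherwise, we make the following assumptions.

* $(A_1)$ The sensors $x_1,x_2,\dots$ are independent, with common law $\mu(dx)=p(x)dx$.
* $(A_2)$ The wavenumber depends on $q$, and $q/\kappa^2\to b\in(0,\infty)$ as $q\to\infty$.

## 3. The Kriging variance at high frequency

### 3.1. The limit equation

For a positive function $u$ on $\mathbb R^3$, set

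$$\Psi_b(u)=P^*\Big[\frac1{1+P(bp/u)}\Big].$$

By polar coordinates, changing $u$ or $p$ on a null set changes $\Psi_b(u)$ at no point.

**Proposition 1** (The X-ray equation). *For $b,\lambda>0$, there is a unique function $v_{b,\lambda}:\mathbb R^3\to[0,1]$ such that*

$$v=\Psi_b(\lambda+v).\tag{3.1}$$

*At every point, it is nondecreasing in $\lambda$ and nonincreasing in $b$.*

*Proof.* The map $\Psi_b$ is nondecreasing, takes values in $[0,1]$, and satisfies $\Psi_b(tu)\le t\Psi_b(u)$ for $t\ge1$. Hence $u\le tu'$ implies

$$\frac{\lambda+\Psi_b(u)}{\lambda+\Psi_b(u')}\le\frac{\lambda+\Psi_b(u)}{\lambda+\Psi_b(u)/t}\le\frac{\lambda+1}{\lambda+1/t}\le t^{1/(1+\lambda)} .$$

The last step is the weighted arithmetic-geometric mean inequality. So $u\mapsto\lambda+\Psi_b(u)$ is a contraction on functions with values in $[\lambda,\lambda+1]$, for the complete metric $\sup|\log(u/u')|$. The iterates of (3.1) started from $v=1$ have the stated monotonicity, and so does their limit. ∎

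We drop the index $b$ when it is fixed, and write

$$h_\lambda=\frac{bp}{\lambda+v_\lambda},\qquad g_\lambda=\frac1{1+Ph_\lambda},\qquad\text{so that}\quad v_\lambda=P^*g_\lambda .$$

As $\lambda\downarrow0$, the functions $v_\lambda$ and $g_\lambda$ decrease to limits $v_0$ and $g_0$, with $v_0=P^*g_0$.

### 3.2. Two properties of plane waves

The first property is a variant of the trace asymptotics of [6]. We include a short proof.

**Proposition 2** (Trace asymptotics). *For $f,h\in L^1$ with $h\ge0$,*

$$\tau\big(T_f(I+T_h)^{-1}\big)\xrightarrow[\kappa\to\infty]{}\int\frac{Pf}{1+Ph}\,dL .$$

*Proof.* For $f_1,\dots,f_n\in\mathcal B$, with $\gamma_{n+1}=\gamma_1$,

$$\tau(T_{f_1}\cdots T_{f_n})=\kappa^{2n-2}\int_{S^n}\prod_{j=1}^n\hat f_j\big(\kappa(\gamma_{j+1}-\gamma_j)\big)\,\sigma(d\gamma_1)\cdots\sigma(d\gamma_n).$$

Fix $\gamma_1=\gamma$. On the support of the integrand, $|\gamma_j-\gamma|=O(1/\kappa)$. We may thus write $\gamma_j=\eta_j/\kappa+(1-|\eta_j|^2/\kappa^2)^{1/2}\gamma$ with $\eta_j\in\gamma^\perp$ bounded, and $\kappa^2\sigma(d\gamma_j)=(1+o(1))\,d\eta_j/4\pi$. With $\eta_1=\eta_{n+1}=0$, the limit is

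$$(4\pi)^{1-n}\int_S\int_{(\gamma^\perp)^{n-1}}\prod_{j=1}^n\hat f_j(\eta_{j+1}-\eta_j)\,d\eta_2\cdots d\eta_n\,\sigma(d\gamma).$$

The restriction of $\hat f_j$ to $\gamma^\perp$ is the planar Fourier transform of $\pi^{-1}Pf_j(\gamma,\cdot)$. The inner integral is a convolution evaluated at $0$, so it equals $(2\pi)^{2n-2}\pi^{-n}\int\prod_jPf_j(\gamma,y)\,dy$. Hence

$$\tau(T_{f_1}\cdots T_{f_n})\to\int\prod_jPf_j\,dL .$$

For $f,h\in\mathcal B$, the result follows from (2.2), (2.3) and uniform approximation of $1/(1+s)$ by polynomials on a compact interval. For fixed $f\in\mathcal B$, both sides are Lipschitz in $h\ge0$ for the $L^1$ norm, with constants $C_f$ (by the resolvent identity) and $\|Pf\|_\infty$. For fixed $h$, both sides are $1$-Lipschitz in $f\in L^1$. We conclude by density. ∎

The second property says that the functions $\rho_M$ cannot oscillate on a set of positive volume.

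**Proposition 3** (Weak convergence is strong). *Let $\kappa\to\infty$ along a sequence, and let $M=M_\kappa$ be self-adjoint with $\|M\|\le1$. If $\rho_M\to v$ weakly-$*$ in $L^\infty$, then $\rho_M\to v$ in $L^1_{loc}$.*

*Proof.* If $\gamma,\gamma'$ are independent with law $\sigma$, then $\gamma-\gamma'$ has density $\mathbf 1_{|z|\le2}/(8\pi|z|)$. This is the formula for $F_t*F_{t'}$ in [15, Proposition 5], with $c=t=t'=1$. Hence, for real $f\in L^1$,

$$\tau(T_f^2)\le\frac1{8\pi}\int\frac{|\hat f(\xi)|^2}{|\xi|}\,d\xi.\tag{3.2}$$

Let $B$ be a ball and $B'$ its $1$-neighbourhood. For $t>0$, set $T=T_{\mathbf 1_{B'}}$, $Q=(I+tT)^{-1}$ and $J=I-Q$. Then $\tau(J^2)\le t|B'|$ and $|\rho_M(x)-\rho_{JMJ}(x)|\le2\|Qe_x\|$. By Proposition 2,

$$\int_{B'}\|Qe_x\|^2dx\le\tau(TQ)\longrightarrow\int\frac{P\mathbf 1_{B'}}{1+tP\mathbf 1_{B'}}\,dL\le\frac{\Phi(B')}t .$$

Let $|y|\le\delta\le1$, let $\varphi$ be real with $|\varphi|\le\mathbf 1_B$, and put $f=\varphi(\cdot-y)-\varphi$. Since $|e^{-iy\cdot\xi}-1|^2\le2\delta|\xi|$, (3.2) and Plancherel's formula give $\tau(T_f^2)\le2\pi^2|B|\delta$. By the Cauchy–Schwarz inequality,

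$$\Big|\int f\rho_M\Big|\le4\int_{B'}\|Qe_x\|\,dx+\tau(J^2)^{1/2}\tau(T_f^2)^{1/2}\le C_B\big(t^{-1/2}+(t\delta)^{1/2}\big)$$

for all large $\kappa$, uniformly in $y$ and $\varphi$. Taking $t=\delta^{-1/2}$ and the supremum over $\varphi$, we get

$$\limsup_{\kappa\to\infty}\ \sup_{|y|\le\delta}\int_B|\rho_M(x+y)-\rho_M(x)|\,dx\le2C_B\,\delta^{1/4}.$$

The same bound then holds for the $L^1(B)$ distance between $\rho_M$ and its average over balls of radius $\delta$. These averages converge boundedly and pointwise to those of $v$. Letting $\delta\to0$ ends the proof. ∎

### 3.3. Convergence of the variance and of the spectrum

**Proposition 4** (Limit of the Kriging variance). *For each $\lambda>0$, almost surely $v^q_\lambda\to v_{b,\lambda}$ in $L^1_{loc}(\mathbb R^3)$. Moreover, $\nu^q$ almost surely converges weakly to the probability measure $\nu_b$ on $[0,\infty)$ determined by*

$$\int\frac{\nu_b(ds)}{s+\lambda}=\int\frac{p(x)}{\lambda+v_{b,\lambda}(x)}\,dx\qquad(\lambda>0).\tag{3.3}$$

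*Proof.* Write $G=G_\lambda$, and let $G'$ be the same operator built without the sensor $x_1$. By the Sherman–Morrison formula, $G'-G$ is nonnegative, of rank one and of norm at most $1$, and

$$Ge_1=\frac{\lambda\,G'e_1}{\lambda+\rho_{G'}(x_1)}.\tag{3.4}$$

*1) Concentration.* Let $f\in\mathcal B$. Moving one sensor changes $\int f\rho_G=\tau(GT_f)$ by at most $2C_f\kappa^{-2}=O(1/q)$. By McDiarmid's inequality [17], this quantity deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2q}$. The Borel–Cantelli lemma and the separability of $L^1$ show that almost surely $\rho_G-\mathbb E\rho_G\to0$ weakly-$*$. Also $\rho_{G'}-\rho_G\to0$ weakly-$*$, because $|\tau((G'-G)T_f)|\le C_f\kappa^{-2}$.

*2) Identification of the limit.* Take a subsequence along which $\mathbb E\rho_G$ converges weakly-$*$ to some $v$, with $0\le v\le1$. By step 1 and Proposition 3, both $\rho_G$ and $\rho_{G'}$ converge almost surely to $v$ in $L^1_{loc}$. Set

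$$h=\frac{bp}{\lambda+v},\qquad h^q=\frac q{\kappa^2}\,\frac p{\lambda+\rho_{G'}},\qquad Q=(I+T_h)^{-1}.$$

By dominated convergence, $\mathbb E\|h^q-h\|_1\to0$.

Let $f\in\mathcal B$ and $R=T_fQ$, a deterministic operator of norm at most $C_f$. The resolvent identity $Q-G=Q\big(\lambda^{-1}\sum_ie_ie_i^*-T_h\big)G$ gives

$$\tau\big(T_f(Q-G)\big)=\frac1{\lambda\kappa^2}\sum_i\langle Ge_i,Re_i\rangle-\tau(GRT_h).$$

The $q$ terms of the sum have the same expectation. Use (3.4) and integrate over $x_1$, which is independent of $G'$. The first term on the right then has expectation $\mathbb E\,\tau(G'RT_{h^q})$, so

$$\mathbb E\,\tau\big(T_f(Q-G)\big)=\mathbb E\,\tau(G'RT_{h^q-h})+\mathbb E\,\tau\big((G'-G)RT_h\big).$$

The first term is bounded by $C_f\,\mathbb E\|h^q-h\|_1$. The second is bounded by $C_f(C_{\tilde h}\kappa^{-2}+\|h-\tilde h\|_1)$ for any $\tilde h\in\mathcal B$. Both tend to $0$. By Proposition 2 and (2.1),

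$$\int fv=\lim\tau(T_fQ)=\int f\,\Psi_b(\lambda+v).$$

So $v$ solves (3.1) almost everywhere, and $v=v_\lambda$ almost everywhere by Proposition 1. The whole sequence $\mathbb E\rho_G$ therefore converges, and the conclusions of this step hold along the whole sequence.

*3) The spectrum.* We have $\mathrm{Tr}(I-G)=\lambda^{-1}\sum_i\langle e_i,Ge_i\rangle$. By (3.4),

$$\frac1q\,\mathbb E\,\mathrm{Tr}(I-G)=\mathbb E\int\frac{p\,\rho_{G'}}{\lambda+\rho_{G'}}\longrightarrow\int\frac{p\,v_\lambda}{\lambda+v_\lambda}.$$

McDiarmid's inequality again removes the expectation. The measures $\nu^q$ have mean $1$, so they are tight. Their limit points are determined by (2.5) for rational $\lambda$, which gives the convergence and (3.3). ∎

*Remark 3.1.* Suppose that $Pp$ is bounded, and let $a_n=\int(Pp)^ndL$, so that $a_1=1$. Expanding (3.1) and (3.3) in powers of $1/\lambda$ shows that the first three moments of $\nu_b$ are $1$, $1+ba_2$ and $1+3ba_2+b^2a_3$. A Marchenko–Pastur law requires $a_3=a_2^2$. By the Cauchy–Schwarz inequality, this happens only if $Pp$ takes a single nonzero value. So the approximation of [19] for the cube is not exact for any $b>0$.

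## 4. The region of exact reconstruction

### 4.1. A variational characterization

Define

$$Z_b=\{x:v_{b,0}(x)=0\},\qquad \mathcal E_b(A)=b\mu(A)-\Phi(A),\qquad b_c=\inf_{\mu(A)>0}\frac{\Phi(A)}{\mu(A)} .$$

The sets $Z_b$ are defined pointwise and increase with $b$. In units of $\kappa^2$, one may read $\mathcal E_b(A)$ as the number of sensors in $A$ minus the number of degrees of freedom of the wave in $A$.

**Proposition 5** (The recovered region).

*(i) $Z_b$ maximizes $\mathcal E_b$ and contains every other maximizer. The maximum is $\Delta(b)=b\,\nu_b(\{0\})$. Moreover $Z_b=\bigcap_{s>b}Z_s$.*

*(ii) $Z_b$ is null for $b<b_c$ and has positive finite volume for $b>b_c$. The measure $\nu_b$ has an atom at $0$ if and only if $b>b_c$.*

*(iii) If $p$ is bounded, then $b_c>0$ and $|Z_{b_c}|\ge(\pi b_c\|p\|_\infty)^{-3}$.*

*Proof.* (i) Let $w_\lambda=\lambda/(\lambda+v_\lambda)$. By (3.3), $b\int w_\lambda\,d\mu$ tends to $\Delta:=b\,\nu_b(\{0\})$ as $\lambda\downarrow0$. Almost everywhere,

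$$h_\lambda P^*g_\lambda=bp(1-w_\lambda),\qquad g_\lambda Ph_\lambda=1-g_\lambda .$$

For any set $A$, (2.1) gives

$$b\int_A(1-w_\lambda)\,d\mu=\int g_\lambda P(\mathbf 1_Ah_\lambda)\,dL\le\int_{\Lambda(A)}(1-g_0)\,dL .$$

If $\Phi(A)<\infty$, we let $\lambda\downarrow0$ and obtain

$$\mathcal E_b(A)\le\Delta-\int_{\Lambda(A)}g_0\,dL.\tag{4.1}$$

Now let $Z=Z_b$ and $\mathcal N=\{g_0=0\}$. Since $\int g_0P\mathbf 1_Z\,dL=\int_Zv_0=0$, we have $\Lambda(Z)\subset\mathcal N$. By (2.1) again,

$$\int_{\mathcal N}(1-g_\lambda)\,dL=\int h_\lambda P^*(\mathbf 1_{\mathcal N}g_\lambda)\,dx\le b\int_Z(1-w_\lambda)\,d\mu+b\int_{Z^c}\frac{P^*(\mathbf 1_{\mathcal N}g_\lambda)}{\lambda+v_\lambda}\,d\mu .$$

The left side increases to the measure of $\mathcal N$. On $Z^c$, both $w_\lambda$ and the last fraction lie in $[0,1]$ and tend to $0$. Hence $\Phi(Z)\le b\mu(Z)-\Delta$. With (4.1), this shows that $Z$ is a maximizer and that the maximum is $\Delta$.

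If $A$ is any maximizer, (4.1) forces $g_0=0$ almost everywhere on $\Lambda(A)$. Then $\int_Av_0=\int g_0P\mathbf 1_A\,dL=0$, so $A\subset Z$.

Finally, let $A=\bigcap_{s>b}Z_s$. Since $\Phi(A)\le\Phi(Z_s)$ and $\Delta(s)\ge\Delta(b)$, we have $\mathcal E_b(A)\ge\Delta(b)+b\mu(A)-s\mu(Z_s)$. Letting $s\downarrow b$ shows that $A$ is a maximizer, so $A=Z_b$.

(ii) By definition of $b_c$, we have $\Delta(b)>0$ exactly when $b>b_c$. For $b<b_c$, every set of positive volume has $\mathcal E_b<0$. The volume of $Z_b$ is finite because $\Phi(Z_b)\le b$.

(iii) For $b>b_c$,

$$0<|Z_b|^{2/3}\le\pi\Phi(Z_b)\le\pi b\mu(Z_b)\le\pi b\min(1,\|p\|_\infty|Z_b|).$$

Thus $(\pi b\|p\|_\infty)^{-3}\le|Z_b|\le(\pi b)^{3/2}$, which is impossible for small $b$. Now let $b\downarrow b_c$ and use (i). ∎

Below the threshold, the limit spectrum stays away from zero.

**Proposition 6** (Spectral gap). *If $p$ is bounded and $b<b_c$, then $\inf v_{b,0}>0$, and $\nu_b([0,\delta))=0$ for some $\delta>0$.*

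*Proof.* Let $m_\lambda=\sup_x1/(\lambda+v_\lambda(x))$, which is finite. Polar coordinates give $P^*Ph(x)=\frac12\int h(y)|x-y|^{-2}dy$. By Jensen's inequality, $1/v_\lambda\le1+P^*Ph_\lambda$. Hence, for every $r>0$,

$$m_\lambda\le1+2\pi rb\|p\|_\infty m_\lambda+\|h_\lambda\|_1/(2r^2).$$

Choosing $r$ small gives $m_\lambda\le C(1+\|h_\lambda\|_1)$. Suppose that $m_\lambda\to\infty$ as $\lambda\downarrow0$. The functions $h_\lambda/m_\lambda\le bp$ tend to $0$ almost everywhere, because $v_0>0$ almost everywhere. So $\|h_\lambda\|_1=o(m_\lambda)$, a contradiction. This proves that $\inf v_{b,0}>0$.

Now fix $b<b'<b_c$, and set

$$v'=v_{b',0},\qquad\underline u=(b/b')\,v',\qquad\delta=(1-b/b')\inf v'>0.$$

By monotone convergence, $\Psi_b(\underline u)=\Psi_{b'}(v')=v'\ge\underline u+\delta$.

Let $u$ be a complex function with $\mathrm{Re}\,u\ge\underline u$, and let $z=1+P(bp/u)$. The Cauchy–Schwarz inequality gives $|z|^2\le(\mathrm{Re}\,z)\,(1+P(bp/\mathrm{Re}\,u))$. Therefore

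$$\mathrm{Re}\,\Psi_b(u)\ge\Psi_b(\mathrm{Re}\,u)\ge\underline u+\delta .$$

By induction, the iterates $u^{(0)}=\lambda+1$, $u^{(n+1)}=\lambda+\Psi_b(u^{(n)})$ are holomorphic on $\{\mathrm{Re}\,\lambda>-\delta\}$ and satisfy $\mathrm{Re}\,u^{(n)}\ge\underline u$ there. So the functions $\int p/u^{(n)}$ are uniformly bounded on this half-plane. For $\lambda>0$ they converge to (3.3). By Vitali's theorem, the transform (3.3) extends holomorphically to the half-plane, and Stieltjes inversion gives $\nu_b([0,\delta))=0$. ∎

### 4.2. The special case of log-concave densities

Two parts of a nonconvex set share some of their shadow, so such a set might a priori be a better competitor than any convex one. The next result rules this out.

**Proposition 7** (Convexity and Cheeger threshold). *Suppose that $p$ is log-concave. For $b\ge b_c$, the set $Z_b$ is a convex body contained in the support of $p$. It is the largest minimizer of*

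$$\mathrm{Per}(A)-4\pi b\,\mu(A)$$

*among sets of finite volume. Moreover $4\pi b_c=\min\mathrm{Per}(A)/\mu(A)$ over such sets with $\mu(A)>0$, and $Z_{b_c}$ is the largest set attaining this minimum.*

*Proof.* Let $D$ be the interior of $\{p>0\}$. We may assume that $p=0$ outside $D$. An integrable log-concave function is bounded and decays exponentially, so $Pp\le C_0$ for some constant $C_0$. Define $\beta(x)=\inf\{b:x\in Z_b\}$. By Proposition 5, $Z_b=\{\beta\le b\}$. We will show that $\beta$ agrees almost everywhere on $D$ with a log-convex function.

*1) An identity for $\beta$.* The function $\Delta$ is convex, since it is a supremum of affine functions. It satisfies $0\le\Delta(b)\le b$, and $\mu(Z_b)$ is a subgradient at $b$. Therefore

$$\Delta(b)=\int_0^b\mu(Z_s)\,ds=\int_{Z_b}(b-\beta)\,d\mu,\qquad\text{that is,}\qquad\int_{Z_b}\beta\,d\mu=\Phi(Z_b).\tag{4.2}$$

Also $b\mu(Z_b)\ge b\mu(B)-\Phi(B)$ for every ball $B$, so $\mu(Z_b)\to1$ as $b\to\infty$.

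*2) Sinkhorn's iteration.* Define functions on $D$ by

$$u_0=1,\qquad u_{n+1}=P^*\Big[\frac1{P(p/u_n)}\Big],$$

where $p/u_n$ is extended by $0$ outside $D$. We claim that $u_n$ is finite and log-convex, and that $u_n\ge C_0^{-n}$.

Assume this for $n$. Then $p/u_n$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa's theorem [18]). So for each $\gamma$, the function

$$x\longmapsto P(p/u_n)(L_{x,\gamma})=\pi\int(p/u_n)(x+s\gamma)\,ds$$

is log-concave. It is at most $C_0^{n+1}$. For fixed $x\in D$, it has a positive lower bound independent of $\gamma$, because $p/u_n$ is continuous and positive near $x$. Its reciprocal is log-convex, and an average of log-convex functions is log-convex by Hölder's inequality. This proves the claim for $n+1$.

*3) Upper bound on the growth.* For $A\subset D$, (2.1) gives

$$\int_A\frac{u_{n+1}}{u_n}\,d\mu=\int_{\Lambda(A)}\frac{P(\mathbf 1_Ap/u_n)}{P(p/u_n)}\,dL\le\Phi(A).$$

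The function $u_n^{1/n}$ is the geometric mean of the ratios $u_{j+1}/u_j$, $0\le j<n$, so it is at most their arithmetic mean. With (4.2), we get

$$\int_{Z_b}u_n^{1/n}\,d\mu\le\Phi(Z_b)=\int_{Z_b}\beta\,d\mu.\tag{4.3}$$

*4) Lower bound on the growth.* For every $b$, we claim that $u_n\ge b^nv_{b,0}$ on $D$. This is clear for $n=0$. If it holds for $n$, then as $\lambda\downarrow0$, $h_\lambda$ increases to a limit which is at least $b^{n+1}p/u_n$. Hence $g_0\le b^{-n-1}/P(p/u_n)$, and applying $P^*$ gives the claim for $n+1$.

If $b<\beta(x)$, then $v_{b,0}(x)>0$. It follows that

$$\liminf_nu_n^{1/n}\ge\beta\quad\text{on }D.\tag{4.4}$$

*5) Convexity.* Since $\beta\le b$ on $Z_b$, (4.4) and dominated convergence give $\int_{Z_b}(\beta-u_n^{1/n})_+\,d\mu\to0$. With (4.3), this shows that $u_n^{1/n}\to\beta$ in $L^1(Z_b,\mu)$ for every $b$. As $\mu(Z_b)\to1$, a subsequence converges to $\beta$ almost everywhere on $D$. The upper limit of this subsequence is log-convex. Hence $Z_b\cap D$ agrees with a convex set $C$, up to a null set.

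Let $b\ge b_c$. Since $\mu(C)=\mu(Z_b)$ and $Z_b$ is a maximizer, $\Phi(C)=\Phi(Z_b)$. This number is positive and finite by Proposition 5. So $C$ has positive finite volume, its closure $\overline C$ is a convex body, and $\Lambda(C)=\Lambda(Z_b)$. Applying (2.1) to $\mathbf 1_{Z_b}$ and $1-\mathbf 1_{\Lambda(C)}$ gives $P^*\mathbf 1_{\Lambda(C)}=1$ almost everywhere on $Z_b$. This equality fails at every point outside $\overline C$, so $Z_b=C$.

*6) Perimeter.* For $|A|<\infty$, Section 2.2 gives

$$b\mu(A)-\frac{\mathrm{Per}(A)}{4\pi}\le\mathcal E_b(A)\le\mathcal E_b(Z_b)=b\mu(Z_b)-\frac{\mathrm{Per}(Z_b)}{4\pi}.$$

Equality forces $A\subset Z_b$. At $b=b_c$ the right side is zero, which gives the last assertion. ∎

### 4.3. The vanishing noise limit

So far, $\lambda$ tends to $0$ after $q$ tends to infinity. We now take both limits together.

**Proposition 8** (Vanishing noise). *Let $\lambda_q\ge0$ tend to $0$. Almost surely, $\int_{Z_b}v^q_{\lambda_q}\,dx\to0$. Moreover, $v^q_{\lambda_q}\to v_{b,0}$ almost surely in $L^1_{loc}$ in each of the following cases:*

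*(a) $b\le b_c$, including noiseless observations;*

*(b) $p$ is log-concave and $\lambda_q\ge q^{-N}$ for some $N$.*

*Proof.* Fix a rational $\lambda>0$. For large $q$ we have $G_{\lambda_q}\le G_\lambda$. Since $|Z_b|<\infty$, Proposition 4 gives $\limsup\int_{Z_b}v^q_{\lambda_q}\le\int_{Z_b}v_\lambda$. Letting $\lambda\downarrow0$ proves the first claim.

Given a ball $B$, choose $f\in\mathcal B$ with $f\ge\mathbf 1_B$. Then

$$\int_B|v^q_\lambda-v^q_{\lambda_q}|\le\tau\big(T_f(G_\lambda-G_{\lambda_q})\big)\le C_f\big[\tau(I-G_{\lambda_q})-\tau(I-G_\lambda)\big].$$

By (2.5), $\tau(I-G_\lambda)$ tends to $b-\Delta(b)$ when $q\to\infty$ and then $\lambda\downarrow0$. It is thus enough to prove that

$$\limsup_q\tau(I-G_{\lambda_q})\le b-\Delta(b)=\Phi(Z_b)+b\mu(Z_b^c).\tag{4.5}$$

In case (a), this holds because $\Delta(b)=0$ and $\mathrm{Tr}(I-G_{\lambda_q})\le q$.

In case (b), we may assume that $b>b_c$, so that $Z_b$ agrees with a convex body $C$. Fix $\epsilon>0$. For large $\kappa$, we construct a subspace $E\subset H$ such that

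$$\dim E\le(\Phi(C)+\epsilon)\kappa^2,\qquad\sup_{x\in C}\mathrm{dist}(e_x,E)=O(\kappa^{-n})\ \text{ for every }n.\tag{4.6}$$

Let $C'$ be a convex neighbourhood of $C$ with $\Phi(C')<\Phi(C)+\epsilon/2$, and let $C'_\gamma$ be its projection on $\gamma^\perp$. For small $\delta>0$, cover $S$ by finitely many patches $\Gamma_j(\Sigma_j)$. Here $\Gamma_j(\eta)=\eta+(1-|\eta|^2)^{1/2}\gamma_j$, and the $\Sigma_j\subset\gamma_j^\perp$ are squares centered at $0$, with sides less than $\delta$ and total area less than $4\pi+\delta$. Such a cover exists by Vitali's covering theorem and compactness. Take slightly larger squares $\Sigma_j'$ obeying the same bounds, and smooth cutoffs $\chi_j$ supported in their interiors and equal to $1$ on $\Sigma_j$.

Expand $\chi_j\cdot(e_x\circ\Gamma_j)$ in Fourier series on $\Sigma_j'$, and keep the frequencies $\xi\in\kappa C'_{\gamma_j}$. For $x\in C$, the gradient of $\eta\mapsto x\cdot\Gamma_j(\eta)$ is within $O(\delta)$ of the projection of $x$. So if $\delta$ is small and $\xi$ is a discarded frequency, the phase $\kappa x\cdot\Gamma_j(\eta)-\xi\cdot\eta$ has gradient of norm at least $c(\kappa+|\xi|)$. Repeated integration by parts bounds the corresponding coefficient by $O((\kappa+|\xi|)^{-n})$ for every $n$, uniformly in $x\in C$.

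Choose a partition of $S$ subordinate to the patches. Let $E$ be spanned by the retained exponentials, restricted to the corresponding pieces. The distance bound in (4.6) follows, and counting lattice points gives

$$\dim E\le(1+o(1))\,\frac{\kappa^2}{4\pi^2}\sum_j|\Sigma_j'|\,|C'_{\gamma_j}| .$$

This Riemann sum tends to $4\pi^2\Phi(C')$ as $\delta\to0$, which proves (4.6).

Let $\Pi$ be the orthogonal projection on the span of $E$ and of the $e_i$ with $x_i\notin C$. The operator $I-G_{\lambda_q}$ is bounded above both by $I$ and by $\lambda_q^{-1}\sum_ie_ie_i^*$. Hence

$$\mathrm{Tr}(I-G_{\lambda_q})\le\mathrm{rank}\,\Pi+\lambda_q^{-1}\sum_i\|(I-\Pi)e_i\|^2 .$$

The last term tends to $0$ by (4.6). The law of large numbers then gives (4.5), since $\epsilon$ is arbitrary. ∎

## 5. Applications

### 5.1. Two sensor layouts

**Uniform sensors in a convex body.** For $p=\mathbf 1_D/|D|$, Proposition 7 gives $b_c=|D|\,\mathrm{Ch}(D)/4\pi$, which is (1.1). The set $Z_{b_c}$ is the Cheeger set of $D$, which is unique by [1]. By Proposition 8, this threshold is sharp even for noiseless data.

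A ball of radius $r$ is its own Cheeger set, so it is recovered entirely from $q\sim(\kappa r)^2$ uniform sensors. For a cube, $Z_b\ne D$ for every $b$. Indeed, cutting off a corner of size $t$ lowers the perimeter by $(3-\sqrt3)t^2/2$ and the volume by only $t^3/6$.

**The Gaussian cloud.** Let $p$ be the standard Gaussian density, as in [21, 22]. For $b\ge b_c$, the set $Z_b$ is convex and rotation invariant, so it is a ball. With $m(r)=\sqrt{2/\pi}\int_0^rs^2e^{-s^2/2}ds$, we obtain

$$\nu_b(\{0\})=\max_{r\ge0}\Big(m(r)-\frac{r^2}b\Big),\qquad b_c=\min_{r>0}\frac{r^2}{m(r)}\approx4.67 .$$

The minimum is attained at $r\approx1.37$. The limit spectrum has a gap at zero for $b<b_c$ and an atom at zero for $b>b_c$. The two phenomena observed in [22] therefore have the same critical value.

### 5.2. The minimal number of sensors

Let $D$ be a nonempty bounded open set, and define

$$p_D=\frac{\mathbf 1_D}{\Phi(D)}\,P^*\Big[\frac1{P\mathbf 1_D}\Big].$$

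Up to normalization, $p_D(x)$ is the mean reciprocal length of the chords of $D$ through $x$.

**Proposition 9** (Independent sensors are optimal).

*(i) $p_D$ is a probability density. If $p=p_D$, $b\ge\Phi(D)$ and $\lambda_q\to0$, then $\int_Dv^q_{\lambda_q}\to0$ almost surely.*

*(ii) If $q/\kappa^2\to b<\Phi(D)$, then $\liminf\int_Dv^q_0>0$ for every sequence of sensor layouts.*

*Proof.* (i) For $A\subset D$, (2.1) gives

$$\Phi(D)\int_Ap_D=\int_{\Lambda(A)}\frac{P\mathbf 1_A}{P\mathbf 1_D}\,dL\le\Phi(A),$$

with equality for $A=D$. So $p_D$ has mass $1$, and every set $A$ satisfies $\mathcal E_b(A)\le(b-\Phi(D))\mu(A)\le\mathcal E_b(D)$. Hence $D\subset Z_b$ by Proposition 5, and Proposition 8 applies.

(ii) Let $T=T_{\mathbf 1_D}$ and $J=T(I+tT)^{-1}$ with $t>0$. Then $0\le J\le T$ and $\|J\|\le1/t$. Since $I-G_0$ is a projection of rank at most $q$, Proposition 2 gives

$$\int_Dv^q_0=\tau(G_0T)\ge\tau(J)-\frac q{t\kappa^2}\longrightarrow\frac1t\Big(\int\frac{tP\mathbf 1_D}{1+tP\mathbf 1_D}\,dL-b\Big).$$

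The last integral increases to $\Phi(D)$ as $t\to\infty$, so the limit is positive for large $t$. ∎

For convex $D$, the minimal number $\Phi(D)\kappa^2$ amounts to $\pi$ sensors per squared wavelength of boundary area. Independent sensors drawn from $p_D$ reach it without any logarithmic or constant loss.

### 5.3. Time series for the wave equation

Consider the wave equation with speed $c$, zero initial speed and a Gaussian prior on the initial position. Let the prior kernel be $\int_0^\infty k_\kappa\,\ell f(\ell\kappa)\,d\kappa$, where $f$ is a bounded probability density and $\ell$ is a length scale. The propagated process $W$ of [15] has covariance

$$k^{\mathrm{wave}}_{\mathrm u}\big((x,t),(x',t')\big)=\int_0^\infty\cos(c\kappa t)\cos(c\kappa t')\,k_\kappa(x,x')\,\ell f(\ell\kappa)\,d\kappa .$$

Each sensor records $W$ at all positive times, with white noise. The data are thus

$$Y_i(\psi)=\int_0^\infty W(x_i,t)\psi(t)\,dt+\varepsilon\int_0^\infty\psi\,dB_i,\qquad\psi\in C_c^\infty(0,\infty),$$

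where the Brownian motions $B_i$ are independent of each other and of $W$. Let $V^q(x)$ be the posterior variance of $W(x,0)$.

**Proposition 10** (Initial condition reconstruction). *Assume $(A_1)$. Let $q\ell^2\to b$ and $\varepsilon^2=\pi\ell\theta/(2c)$, with $\theta>0$ fixed. Almost surely,*

$$V^q\longrightarrow\int_{\{f>0\}}v_{b/s^2,\ \theta/f(s)}\ f(s)\,ds\qquad\text{in }L^1_{loc}.$$

*Proof.* Consider the predictor $\sum_iY_i(\psi_i)$, and put $a_i(\kappa)=\int_0^\infty\psi_i(t)\cos(c\kappa t)\,dt$. Plancherel's formula gives $\varepsilon^2\|\psi_i\|_2^2=\ell\theta\|a_i\|_2^2$. So the mean square error of this predictor is

$$\int_0^\infty\Big[f(\ell\kappa)\,\Big\|e_x-\sum_ia_i(\kappa)e_i\Big\|^2+\theta\,|a(\kappa)|^2\Big]\,\ell\,d\kappa,$$

where the vectors $e_x$ and $e_i$ depend on $\kappa$. This expression is continuous in $a\in L^2((0,\infty);\mathbb R^q)$, and the admissible $a$ are dense in that space. The pointwise minimizer satisfies $\theta|a(\kappa)|^2\le f(\ell\kappa)$, so it is square integrable.

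We may therefore minimize under the integral. With $s=\ell\kappa$, $V^q(x)$ is the integral against $f(s)ds$ of the variance (2.4), taken with wavenumber $s/\ell$ and noise $\theta/f(s)$. Proposition 4 applies for each $s$. Fubini's theorem and dominated convergence conclude the proof. ∎

If the support of $f$ has maximum $1$, then as $\theta\downarrow0$ this limit decreases to a function whose zero set is $\bigcap_{s<1}Z_{b/s^2}=Z_b$. The recovered region is thus set by the highest wavenumber of the prior.

## 6. Conclusion and perspectives

For independent sensors with any density, the high frequency error of GPR solves the X-ray equation (3.1). In the small noise limit it vanishes on the largest maximizer of $b\mu-\Phi$. For log-concave densities, this region solves a perimeter problem and first appears as a Cheeger set.

Several questions remain open. For noiseless data above the threshold, we proved that $Z_b$ is recovered, but not that nothing else is; unstable analytic continuation may enlarge the region. We have no rates of convergence. Finally, our proofs use independent sensors with a density and stationary priors. They do not cover sensors on a surface, nor the Latin hypercube layouts and radial priors used in the experiments of [15].
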